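# WHEN DO RELAXED MONOTONE PROBLEMS IN HILBERT SPACE ADMIT A CONVERGENT ALGORITHM? AN EXACT CRITERION FOR SEMINORM DEFECTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $\mathcal Q$ be a family of continuous seminorms on an infinite-dimensional separable real Hilbert space, and let $1<p\le2$. We consider mappings that are relaxed monotone with $\alpha=-q^p$ for an unknown $q\in\mathcal Q$, and deterministic algorithms that evaluate a mapping and its resolvents. We prove that the solvable variational inequalities of this class admit a convergent algorithm on every bounded closed convex set if and only if one compact operator $K$ satisfies $q\le c_q\|K\cdot\|$ for all $q\in\mathcal Q$. Here the mappings are continuous. When $K$ exists, strong convergence is attainable even for consistent split generalized mixed equilibrium problems, under continuity and convexity assumptions. When it does not, affine problems already defeat every algorithm. In particular, a single unknown direction of nonmonotonicity rules out weak convergence. On uniquely solvable problems with such a defect, weak convergence is attainable and strong convergence is not. For smooth mappings with an unknown compact defect, strong convergence is impossible even with randomization and all derivatives.

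*Key words and phrases:* Relaxed monotone mappings, split generalized mixed equilibrium problems, variational inequalities, weak and strong convergence, nonexistence of algorithms.

*2020 Mathematics Subject Classification.* Primary 47J25, 47J20. Secondary 47H05, 65J15, 68Q17.

## 1. INTRODUCTION

Throughout, $H$ is an infinite-dimensional separable real Hilbert space and $C\subset H$ is nonempty, closed and convex. Let $\eta:C\times C\to H$, and let $\alpha:H\to\mathbb R$ be positively homogeneous of degree $p>1$. Following Fang and Huang [7], we call $T:C\to H$ *relaxed $\eta$-$\alpha$ monotone* if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)\qquad\forall x,y\in C.\tag{1.1}$$
When $\eta(x,y)=x-y$ we say *relaxed $\alpha$-monotone*. The basic problem for such a mapping is the variational inequality
$$\text{find }x\in C\text{ such that }\langle Tx,y-x\rangle\ge0\quad\forall y\in C.\tag{1.2}$$
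It has a solution if $C$ is bounded, $T$ is continuous and $\alpha$ is weakly lower semicontinuous [7]. This existence theorem allows $\alpha$ to be negative.

**Example 1.1.** For $v\in H$, call $T$ *$v$-monotone* if
$$\langle Tx-Ty,x-y\rangle\ge-\langle v,x-y\rangle^2\qquad\forall x,y\in C.$$
Such a mapping becomes monotone after an operator of rank one is added, and the existence theorem applies to it.

Osisiogu, Adum and Izuchukwu [15] introduced a split problem for relaxed monotone mappings. For $i=1,2$, let $C_i$ be a nonempty closed convex subset of a Hilbert space $H_i$. Let $\phi_i$ be a real bifunction on $C_i$, let $f_i:C_i\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $T_i:C_i\to H_i$ be relaxed $\eta_i$-$\alpha_i$ monotone. Let $A:H_1\to H_2$ be bounded and linear, $F:C_1\to H_1$ monotone and $S:C_2\to C_2$ nonexpansive. Put
$$\Psi_1(x,y)=\phi_1(x,y)+\langle T_1x,\eta_1(y,x)\rangle+\langle Fx,y-x\rangle,$$
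$$\Psi_2(x,y)=\phi_2(x,y)+\langle T_2x,\eta_2(y,x)\rangle,$$
and let $\Phi_i(x,y)=\Psi_i(x,y)+f_i(y)-f_i(x)$ for $x\in\operatorname{dom}f_i$. Denote by $G_i$ the set of $x\in\operatorname{dom}f_i$ with $\Phi_i(x,y)\ge0$ for all $y\in C_i$. The Split Generalized Mixed Equilibrium Problem (SGMEP) asks for a point of
$$\Gamma=\{x\in G_1:\ Ax\in G_2,\ SAx=Ax\}.\tag{1.3}$$

Wang *et al.* [17] and Chen *et al.* [5] obtained strongly convergent hybrid projection methods for a single equilibrium problem with a relaxed monotone mapping. A self-adaptive viscosity method for (1.3) is given in [15]. See also [4] for a scheme based on the auxiliary principle.

**Remark 1.1.** The resolvent lemmas behind [5, 15, 17] assume that $\eta(x,y)=-\eta(y,x)$ and $\alpha(z)+\alpha(-z)\ge0$. The left side of (1.1) is then symmetric in $x$ and $y$, so it is nonnegative. Those algorithms therefore treat monotone bifunctions, and they do not cover Example 1.1.

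This leaves the question of how far strong convergence extends into the class for which Fang and Huang proved existence. For monotone problems, the principle of Bauschke and Combettes [1] turns weakly convergent Fejér methods into strongly convergent ones. Methods for nonmonotone problems usually require a Minty solution or a weak Minty solution [6, 10], which (1.1) does not provide.

We answer the question for defects $\alpha=-q^p$, where $1<p\le2$ and $q$ ranges over an arbitrary family $\mathcal Q$ of continuous seminorms. Call $\mathcal Q$ *compactly dominated* if there is one compact linear operator $K$ on $H$ such that
$$\forall q\in\mathcal Q\quad\exists c_q<\infty:\qquad q(z)\le c_q\|Kz\|\quad\forall z\in H.$$
Our main result, Theorem 3.3, states that this condition is necessary and sufficient for the existence of convergent deterministic algorithms. Necessity is the substantial half. It holds for affine problems, and for algorithms with unlimited computation, memory and access to resolvents. We also obtain the following results.

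1. On a suitable bounded set, no deterministic algorithm converges, even weakly, for all affine mappings that are $v$-monotone for some $v$. The norm of $v$ may be required to be arbitrarily small.
2. On uniquely solvable problems of this type, a weakly convergent algorithm exists, but on a suitable bounded set no deterministic algorithm converges strongly (Corollary 3.5). Thus no weak-to-strong principle survives one unknown direction of nonmonotonicity.
3. Two successive norm limits suffice for (1.2) whenever $C$ is bounded, $T$ is continuous and the unknown $\alpha$ is weakly lower semicontinuous (Theorem 3.4).
4. For smooth mappings with an unknown compact defect, randomization and derivatives do not restore strong convergence (Theorem 4.1).

The restriction $p\le2$ is natural. If $\eta(x,y)=x-y$ and $p>2$, cutting a segment into $n$ equal parts replaces $\alpha$ in (1.1) by $n^{2-p}\alpha$, so $T$ is monotone.

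The closest negative results known to us concern other questions. Seidman [16] showed that one particular method, least-squares projection, can diverge on ill-posed linear equations. Ben-Artzi *et al.* [2] count the limits needed for spectral problems and linear systems given by their matrix entries. Neumann [14] studies the computability of fixed points of nonexpansive mappings. Our proof of necessity combines a resisting oracle in the sense of Nemirovski and Yudin [13] with a countable tree argument of the kind Kechris [12] used to characterize $\sigma$-bounded sets.

## 2. PRELIMINARIES

We write $\mathbb B_X$ for the closed unit ball of $X$ and $P_X$ for the projection onto $X$. The operator $z\mapsto\langle h,z\rangle h$ is denoted by $h\otimes h$. A set is *$\sigma$-precompact* if it is contained in a countable union of norm compact sets.

**Definition 2.1.** Fix $C$. A *query* is a pair $(u,r)\in H\times[0,\infty)$. Its *answer* is a pair $(z,Tz)$ with
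$$z=P_C(u-rTz).\tag{2.1}$$
We call $z$ the *answer point*. An *algorithm* is a sequence of arbitrary rules which, from the first $n$ answers, produce an approximation $x_n\in H$ and the next query.

A query with $r=0$ evaluates $T$. A query with $r>0$ evaluates the resolvent used in [5, 15, 17]. Our positive results use only $r=0$. Our negative results use only mappings for which (2.1) always has exactly one solution, so no convention about other mappings matters. Methods making finitely many queries per iteration, such as line searches, are included by repeating the current approximation. An algorithm for (1.3) knows $C_i,A,\phi_i,\eta_i,f_i$ and evaluates $T_1,T_2,F,S$.

Selection results like the next lemma are known; see [8]. The proof given here follows the low basis argument of Jockusch and Soare [11].

**Lemma 2.1.** *In a separable Hilbert space one can assign to each nonempty weakly compact set $Z$ a point $\operatorname{sel}(Z)\in Z$ so that*
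$$\Big\|\operatorname{sel}(Z_n)-\operatorname{sel}\Big(\bigcap_kZ_k\Big)\Big\|\to0$$
*for every decreasing sequence $(Z_n)$ of such sets.*

*Proof.* Enumerate as $O_1,O_2,\dots$ the closed balls with positive rational radii and centres in a countable dense set. Put $Z^0=Z$. If $Z^{k-1}$ meets $O_k$, *accept* $k$ and put $Z^k=Z^{k-1}\cap O_k$. Otherwise put $Z^k=Z^{k-1}$.

By weak compactness there is $x\in\bigcap_kZ^k$. Every $k$ with $x\in O_k$ is accepted, so $x$ is the only such point. Define $\operatorname{sel}(Z)=x$.

Let $Z_n$ decrease to $Z$. Suppose that, for large $n$, the sets $Z_n$ and $Z$ accept the same indices below $k$. If $Z$ accepts $k$, so do these $Z_n$. If $Z$ rejects $k$, weak compactness shows that $Z_n$ rejects $k$ for large $n$. By induction, every ball $O_k$ containing $\operatorname{sel}(Z)$ eventually contains $\operatorname{sel}(Z_n)$. ■

For a continuous seminorm $q$, let $V_q=\{v:|\langle v,z\rangle|\le q(z)\ \forall z\in H\}$. Put $V(\mathcal Q)=\bigcup_{q\in\mathcal Q}V_q$.

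**Lemma 2.2.** *The family $\mathcal Q$ is compactly dominated if and only if $V(\mathcal Q)$ is $\sigma$-precompact.*

*Proof.* If $q\le c\|K\cdot\|$, then $V_q\subset cK^*\mathbb B_H$ by separation. This proves one implication.

Conversely, let $V(\mathcal Q)\subset\bigcup_jL_j$, where the $L_j$ are compact and increasing. Choose finite-rank orthogonal projections $0=P_0\le P_1\le\cdots$, tending strongly to $I$, with $\|v-P_jv\|\le4^{-j}$ on $L_j$ for $j\ge1$. The operator
$$K=\sum_{j\ge0}2^{-j}(P_{j+1}-P_j)$$
is compact and self-adjoint, and its range contains $V(\mathcal Q)$.

Fix $q\in\mathcal Q$. The bounded closed convex set $V_q$ is covered by the closed sets $nK\mathbb B_H$. By Baire's theorem there are $n$, $v_0\in V_q$ and $t\in(0,1)$ with $v_0+t(V_q-v_0)\subset nK\mathbb B_H$. Hence $V_q\subset cK\mathbb B_H$ for some $c$. By the Hahn–Banach theorem, $q(z)=\sup_{v\in V_q}\langle v,z\rangle\le c\|Kz\|$. ■

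For a Hilbert space $Y$, let $\mathcal P(Y)$ be the set of invertible positive self-adjoint operators $B$ such that $B-I$ has finite rank. The next lemma moves the solution of a linear equation without changing the values already observed.

**Lemma 2.3.** *Let $B\in\mathcal P(Y)$, let $E\subset Y$ be a finite-dimensional subspace and let $\zeta\notin E$. Put $\hat\zeta=P_{E^\perp}\zeta/\|P_{E^\perp}\zeta\|^2$. Let $h$ be a unit vector orthogonal to $E$, $\zeta$ and $\operatorname{ran}(B-I)$. For $t\in\mathbb R$ and $\nu>0$ define*
$$B'=B[h,t,\nu]=B-h\otimes h+\nu\,(h-t\hat\zeta)\otimes(h-t\hat\zeta).$$
*Then $B'\in\mathcal P(Y)$, $B'=B$ on $E$, and $B'(\zeta+th)=B\zeta$. For $y=y_0+\tau h$ with $y_0\perp h$,*
$$\langle B'y,y\rangle=\langle By_0,y_0\rangle+\nu\big(\tau-t\langle\hat\zeta,y_0\rangle\big)^2.\tag{2.2}$$
*Moreover, $\|B'\|\le\|B\|+\nu(1+|t|\|\hat\zeta\|)^2$, and $B[h,t,1]\to B$ in norm as $t\to0$.*

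*Proof.* We have $Bh=h$, $\hat\zeta\perp h$ and $\langle\hat\zeta,\zeta\rangle=1$. Hence $h-t\hat\zeta$ is orthogonal to $E$ and to $\zeta+th$. The identities follow by substitution. The form (2.2) is coercive, so $B'\in\mathcal P(Y)$. The last two assertions follow from (2.2) and the definition. ■

## 3. MAIN RESULTS

We begin with sufficiency, for the full problem (1.3).

**Assumption 3.1.** The spaces $H_1,H_2$ are separable, and for $i=1,2$:

(i) $\phi_i(x,x)=0$, $\phi_i(x,y)+\phi_i(y,x)\le0$ and $\eta_i(x,y)+\eta_i(y,x)=0$ for all $x,y\in C_i$;

(ii) $\Psi_i(x,\cdot)$ is convex and lower semicontinuous, and $\Psi_i(\cdot,y)$ is norm continuous.

The continuity in (ii) is stronger than the hemicontinuity in [15]. We impose no sign condition on $\alpha_i$, so $\Gamma$ need not be convex.

**Algorithm 3.1.** Let $K_i$ be a compact operator on $H_i$, and put $g_m(t)=m(t^{1+1/m}+t^{m+1})$ for $m\in\mathbb N$.

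(1) Choose $y^i_j\in\operatorname{dom}f_i$ so that the pairs $(y^i_j,f_i(y^i_j))$, $j\in\mathbb N$, are dense in the graph of $f_i$. Choose $(w_j)$ dense in $C_2$.

(2) At step $n$, evaluate $T_1y^1_n$, $Fy^1_n$, $T_2y^2_n$ and $Sw_n$.

(3) Let $Z_{m,n}$ consist of those $x\in C_1$ with $\|x\|\le m$ and $Ax\in C_2$ which satisfy, for all $j\le n$,
$$\Phi_1(y^1_j,x)\le g_m(\|K_1(x-y^1_j)\|),\qquad\Phi_2(y^2_j,Ax)\le g_m(\|K_2(Ax-y^2_j)\|),$$
$$\|Sw_j-Ax\|\le\|w_j-Ax\|.$$

(4) Let $m_n$ be the least $m$ with $Z_{m,n}\ne\emptyset$, and put $x_n=\operatorname{sel}(Z_{m_n,n})$.

Step (4) involves nonconvex feasibility tests. The algorithm shows that the evaluations carry enough information, and we make no claim about its efficiency.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\Gamma\ne\emptyset$. Suppose that $\alpha_i(z)\ge-c\|K_iz\|^p$ for $i=1,2$, with constants $c>0$ and $p>1$ that need not be known. Then Algorithm 3.1 converges strongly to a point of $\Gamma$.*

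*Proof.* In the first two constraints, the left sides are weakly lower semicontinuous in $x$, and the right sides are weakly continuous on bounded sets. The third constraint becomes affine after squaring. Hence $Z_{m,n}$ is weakly compact. Put $Z_m=\bigcap_nZ_{m,n}$.

By (1.1) and Assumption 3.1(i),
$$\Phi_i(x,y)+\Phi_i(y,x)\le-\alpha_i(x-y)\qquad(x,y\in\operatorname{dom}f_i).$$
For large $m$ we have $ct^p\le g_m(t)$ for all $t\ge0$. So each point of $\Gamma$ lies in $Z_m$ for large $m$. The sequence $(m_n)$ is therefore well defined, nondecreasing and bounded. Let $m$ be its eventual value. By Lemma 2.1, $x_n\to x:=\operatorname{sel}(Z_m)$ in norm.

The constraints give $x\in\operatorname{dom}f_1$. By density and continuity,
$$\Phi_1(y,x)\le g_m(\|K_1(x-y)\|)\qquad\forall y\in\operatorname{dom}f_1.$$
Fix $y\in\operatorname{dom}f_1$ and put $y_t=x+t(y-x)$. By convexity,
$$0=\Phi_1(y_t,y_t)\le t\Phi_1(y_t,y)+(1-t)\Phi_1(y_t,x)\le t\Phi_1(y_t,y)+o(t).$$
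Divide by $t$ and let $t\downarrow0$. Continuity of $\Psi_1(\cdot,y)$ and lower semicontinuity of $f_1$ give $\Phi_1(x,y)\ge0$. Thus $x\in G_1$, and in the same way $Ax\in G_2$. Finally, letting $w_j$ tend to $Ax$ in the third constraint gives $SAx=Ax$. ■

We turn to necessity. A *test mapping* is an affine mapping $T:H\to H$ with Lipschitz constant at most $3$ for which (1.2) has a solution. It is *regular* if it is injective, (1.2) has exactly one solution, and this solution is a zero of $T$.

**Lemma 3.2.** *Let $H=X\oplus Y$ be an orthogonal decomposition with $\dim Y=\infty$. Let $C=\mathbb B_X\times\mathbb B_Y$ and $V\subset\frac13\mathbb B_H$. Assume one of the following.*

**(W)** *$X=\mathbb Re$ with $\|e\|=1$, and $\langle v,e\rangle\ge\gamma>0$ on $V$. Some algorithm converges weakly to a solution for every test mapping that is $v$-monotone for some $v\in V$.*

**(S)** *$\dim X=\infty$. Some algorithm converges strongly to the solution for every regular test mapping that is $v$-monotone for some $v\in V$.*

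*Then $P_YV$ is $\sigma$-precompact.*

*Proof.* We may assume $V\ne\emptyset$. Fix the algorithm and a vector $b\in Y$ with $\|b\|=\frac12$. In case (W) put $d=\gamma e$. In case (S) fix $d\in X$ with $\|d\|=\frac12$. We use the mappings
$$T(w,y)=\big(Dw-\langle a,y\rangle d,\ By-b\big),\qquad(w,y)\in X\oplus Y,\tag{3.1}$$
where $a\in Y$ and $B,D$ are positive semidefinite and self-adjoint. Equation (2.1) splits into a strongly monotone problem for $y$, followed by one for $w$. So every query has exactly one answer.

A *model* is a triple $(D,B,a)$ with the following properties.

- $B\in\mathcal P(Y)$, $\|B\|<2$, and $\zeta:=B^{-1}b$ satisfies $\|\zeta\|<1$. We write $s:=\langle a,\zeta\rangle$.
- In case (W), $D=0$.
- In case (S), $D\in\mathcal P(X)$, $\|D\|<2$, and $\xi:=D^{-1}d$ satisfies $\|s\xi\|<1$.

Every statement about $\xi$ refers to case (S) only. The distance between two triples is the sum of the three norm distances. The unique solution of (1.2) for a model is
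$$(s\xi,\zeta)\ \text{ in case (S)},\qquad(\operatorname{sign}(s)\,e,\zeta)\ \text{ in case (W) when }s\ne0.\tag{3.2}$$

The plan is to make $s$ small but nonzero and wait until the algorithm approaches (3.2). We then return $s$ to zero, using a component of $v$ that the algorithm has not explored.

Say that a triple *fits* $v=(v_1,v_2)$ *with margin* $\kappa\ge0$ if, for all $y\in Y$ and $w\in X$,
$$\langle By,y\rangle-\langle v_2-a,y\rangle^2\ge\kappa\|y\|^2,\tag{3.3}$$
$$Q(w):=\langle Dw,w\rangle+\langle d,w\rangle\langle v_1,w\rangle-\tfrac12\langle d,w\rangle^2\ge\kappa\|w\|^2.\tag{3.4}$$
In that case $T$ is $v$-monotone. Indeed, for $z=(w,y)$ put $\ell=\langle v,z\rangle$, $\rho=\langle d,w\rangle$ and $\mu=\langle v_2-a,y\rangle$. Then $\langle a,y\rangle=\ell-\langle v_1,w\rangle-\mu$, so
$$\langle Tz-T0,z\rangle\ge\tfrac12\rho^2-\rho\ell+\rho\mu+\mu^2=\big(\tfrac\rho2-\ell\big)^2+\big(\tfrac\rho2+\mu\big)^2-\ell^2\ge-\ell^2.$$
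If a model fits some $v\in V$, then $\|v_2-a\|^2<2$. Hence $\|a\|<2$, and $T$ has Lipschitz constant less than $3$. Moving such a model by $\delta\le1$ lowers the margin by at most $5\delta$.

A *state* consists of a model, finite-dimensional subspaces $E_X\subset X$ and $E_Y\subset Y$, and an integer $n\ge0$, subject to two conditions:

- the first $n$ answer points of the run on $T$ lie in $E_X\oplus E_Y$;
- $\zeta\notin E_Y$ and $\xi\notin E_X$.

A state is *neutral* if $s=0$. A primed state *extends* an unprimed one if $n'\ge n$, its subspaces contain $E_X$ and $E_Y$, and
$$D'=D\text{ on }E_X,\qquad B'=B\text{ on }E_Y,\qquad a'-a\perp E_Y.\tag{3.5}$$
Any mapping of the form (3.1) satisfying (3.5) agrees with $T$ on $E_X\oplus E_Y$. Since answers are unique, it produces the same first $n$ answers, the same $x_n$ and the same next query.

**Step 1.** *Every state has an extension with $n'=n+1$ whose model is arbitrarily close to the given one.*

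Let $((u_1,u_2),r)$ be the next query. Replace $B$ by $B[h,t,1]$, with $t\ne0$ small and with $h$ also orthogonal to $u_2$. Then $\zeta$ becomes $\zeta+th$, and $h$ is orthogonal to $E_Y$, $BE_Y$, $b$ and $u_2$. So the new model satisfies
$$\zeta\notin\operatorname{span}(E_Y,BE_Y,b,u_2).\tag{3.6}$$
In case (S), arrange likewise that $\xi\notin\operatorname{span}(E_X,DE_X,d,u_1)$.

Let $(w,y)$ be the answer point for the new model. There is $\lambda\ge0$ with
$$u_2=(1+\lambda)y+r(By-b).$$
Suppose that $\zeta\in E_Y+\mathbb Ry$. The coefficient of $y$ is nonzero, so $By\in\operatorname{span}(BE_Y,b)$. The last display then gives $y\in\operatorname{span}(BE_Y,b,u_2)$, which contradicts (3.6). Thus $\zeta\notin E_Y+\mathbb Ry$.

Similarly, $u_1=(1+\lambda')w+r(Dw-\langle a,y\rangle d)$ with $\lambda'\ge0$, and this gives $\xi\notin E_X+\mathbb Rw$. Adjoin $w$ to $E_X$ and $y$ to $E_Y$.

**Step 2.** *Suppose a state has $s\ne0$ and fits some $v\in V$ with positive margin. Let $w^*$ be the first component of (3.2). Then there are extensions with $n'>n$ and $\|P_Xx_{n'}-w^*\|<\frac14$ whose models are arbitrarily close to the given one.*

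Apply Step 1 repeatedly, moving the model by less than $2^{-k}\delta$ at the $k$th application. The models converge in norm. For small $\delta$, the limit triple fits $v$, its operator $B$ is invertible, and so is $D$ in case (S). Its mapping is a test mapping, regular in case (S), whose unique solution has first component within $\frac18$ of $w^*$.

The algorithm converges on this mapping. In case (W) the space $X$ is one-dimensional, so $P_Xx_k$ converges in norm in both cases. By (3.5), this run reproduces the approximations of all the states just constructed. A sufficiently late state is the required extension.

**Step 3.** *Let a neutral state $\Sigma$, numbers $\kappa,\varepsilon>0$ and a sign $\omega=\pm1$ be given. There is a finite set of extensions of $\Sigma$, called probes, with the following properties. Each probe satisfies $n'>n$, $\|\zeta'-\zeta\|\le\varepsilon$, $|s'|\le\varepsilon$ and*
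$$\omega\langle x_{n'},e\rangle\ge\tfrac14\ \text{ in case (W)},\qquad\|P_Xx_{n'}\|\ge\tfrac14\ \text{ in case (S)}.\tag{3.7}$$
*Every $v\in V$ that $\Sigma$ fits with margin $\kappa$ is fitted with positive margin by some probe.*

If there is no such $v$, take the empty set. Otherwise replace $a$ by $a+s_0\hat\zeta$, where $s_0$ has sign $\omega$ and $0<|s_0|<\varepsilon/2$. This preserves (3.5) and makes $s=s_0$. Take $s_0$ so small that each $v$ under consideration keeps margin $\kappa/2$ and that $\|s_0\xi\|\le\frac14$. In case (W), Step 2 now provides a single probe.

In case (S), put $t=1/(2s_0)$ and replace $D$ by $D[h,t,\nu]$. Here Lemma 2.3 is applied to $D$, $E_X$ and $\xi$, and $\nu$ is chosen independently of $h$ so that the new norm is less than $2$. The vector $\xi$ becomes $\xi+th$, and
$$\tfrac12\le\|s_0(\xi+th)\|<1.$$
Since $d\perp h$, the new value of the form (3.4) at $w=w_0+\tau h$, where $w_0\perp h$, is
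$$Q(w_0)+\nu\big(\tau-t\langle\hat\xi,w_0\rangle\big)^2+\tau\langle d,w_0\rangle\langle v_1,h\rangle.$$
The first two terms sum to at least $\kappa'\|w\|^2$, with $\kappa'>0$ independent of $h$ and of the $v$ under consideration. The third is at least $-|\langle v_1,h\rangle|\,\|w\|^2$.

Fix an orthonormal system of $\lceil4/\kappa'^2\rceil$ admissible vectors $h$. By Bessel's inequality, for each $v$ one of them satisfies $|\langle v_1,h\rangle|\le\kappa'/2$. The corresponding model fits $v$ with margin $\frac12\min(\kappa,\kappa')$. Keep those of the finitely many models that fit some element of $V$ with this margin. Applying Step 2 to each of them, with a sufficiently small change of model, gives the probes.

**Step 4.** *Given a state, put*
$$W=\operatorname{span}\big(E_Y,\zeta,a,\operatorname{ran}(B-I)\big),$$
*and let $k\in\mathbb N$ satisfy $\|\zeta\|+k|s|<1$. There is a countable set of neutral extensions with $\|\zeta'-\zeta\|\le k|s|$ and the following property. If the state fits $v\in V$ with positive margin and $\operatorname{dist}(v_2,W)>1/k$, then one of these extensions fits $v$ with positive margin.*

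For a unit vector $h\in Y$ orthogonal to $W$ and a number $\lambda>1/k$, put
$$t=-s/\lambda,\qquad B'=B[h,t,\nu],\qquad a'=a+\lambda h.$$
Since $|t|<1$, one choice of $\nu$ gives $\|B'\|<2$ for all $h$ and $\lambda$. Conditions (3.5) hold, $\zeta'=\zeta+th\notin E_Y$, and $s'=s+\lambda t=0$.

Let $v$ be as in the claim, with margin $\kappa>0$. Choose $\lambda=\operatorname{dist}(v_2,W)$ and $h=(v_2-P_Wv_2)/\lambda$. For $y=y_0+\tau h$ with $y_0\perp h$ we have $\langle v_2-a',y\rangle=\langle v_2-a,y_0\rangle$. By (2.2) and (3.3),
$$\langle B'y,y\rangle-\langle v_2-a',y\rangle^2\ge\kappa\|y_0\|^2+\nu\big(\tau-t\langle\hat\zeta,y_0\rangle\big)^2.$$
The right side is coercive, and (3.4) is unchanged. So the new model fits $v$ with positive margin. The model depends continuously on $(h,\lambda)$, and hence a countable dense set of these pairs suffices.

**Step 5.** *Construction of the compact sets.*

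We build a countable tree of neutral states. The root, at level $0$, has $B=I$, $a=0$, zero subspaces, $n=0$, and $D=I$ in case (S). It fits every $v\in V$ with positive margin.

Let $\Sigma$ be a state at level $i$ and let $l,k\in\mathbb N$. Apply Step 3 with
$$\kappa=1/l,\qquad\varepsilon=2^{-i-4}/k,\qquad\omega=(-1)^i.$$
Then apply Step 4, with this $k$, to every probe. The two steps together move $\zeta$ by at most $2^{-i-3}$. So $\|\zeta\|$ stays at most $\frac34$, and the hypothesis of Step 4 is always met.

In each resulting state, enlarge $E_Y$ so that $BE_Y$ comes within $1/(i+1)$ of each of the first $i+1$ terms of a fixed dense sequence in $Y$. This can be done while keeping $\zeta\notin E_Y$. Indeed, $B$ is invertible, and each added vector can be taken outside the span of $\zeta$ and the current subspace. In case (S), treat $E_X$, $D$ and $\xi$ in the same way. The states so obtained, for all $l$ and $k$, are the children of $\Sigma$.

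Let $W(\Sigma,l,k)$ be the sum of the spaces $W$ of the finitely many probes belonging to $(\Sigma,l,k)$. It is finite-dimensional. Hence
$$L(\Sigma,l)=\{y\in\mathbb B_Y:\ \operatorname{dist}(y,W(\Sigma,l,k))\le1/k\ \ \forall k\}$$
is closed and totally bounded. There are countably many of these compact sets.

**Step 6.** *The sets $L(\Sigma,l)$ cover $P_YV$.*

Suppose that $v\in V$ and that $v_2$ lies in none of them. If $\Sigma$ fits $v$ with margin $1/l$, there is $k$ with $\operatorname{dist}(v_2,W(\Sigma,l,k))>1/k$. By Steps 3 and 4, some child of $\Sigma$ fits $v$ with positive margin. We thus obtain an infinite branch whose models $(D_i,B_i,a_i)$ all fit $v$. Its query counts $n_i$ increase strictly.

The vectors $\zeta_i$ converge in norm to some $\zeta$. Along a subsequence, $a_i\rightharpoonup a$, while $B_i\to B$ and $D_i\to D$ in the weak operator topology. Let $T$ be the mapping (3.1) of this limit. It is $v$-monotone and $3$-Lipschitz. It satisfies (3.5) relative to every state of the branch, so the run on $T$ produces all the approximations $x_{n_i}$.

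Passing to the limit in $B_i\zeta_i=b$ and $\langle a_i,\zeta_i\rangle=0$ gives $T(0,\zeta)=0$. Hence $T$ is a test mapping.

In case (W), (3.7) shows that $\langle x_{n_i},e\rangle$ is alternately at least $\frac14$ and at most $-\frac14$. This contradicts weak convergence.

In case (S), the enlargements in Step 5 give $B$ and $D$ dense ranges. Being positive and self-adjoint, they are injective and strictly monotone. So $T$ is injective, and (1.2) forces first $y=\zeta$ and then $w=0$. Thus $T$ is regular, with solution $(0,\zeta)$. But $\|P_Xx_{n_i}\|\ge\frac14$ for all $i\ge1$, which contradicts strong convergence. ■

We can now prove the criterion.

**Theorem 3.3.** *Let $1<p\le2$, and let $\mathcal Q$ be a nonempty family of continuous seminorms on $H$. For deterministic algorithms, the following are equivalent.*

(i) *$\mathcal Q$ is compactly dominated.*

(ii) *For every choice of $C_i,A,\phi_i,\eta_i,f_i$ with $H_1=H_2=H$, some algorithm converges strongly to a point of $\Gamma$ whenever Assumption 3.1 holds, $\Gamma\ne\emptyset$, and $\alpha_i=-q_i^p$ for some $q_1,q_2\in\mathcal Q$.*

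(iii) *For every bounded $C$, some algorithm converges weakly to a solution of (1.2) for all test mappings that are relaxed $(-q^p)$-monotone on $C$ for some $q\in\mathcal Q$.*

(iv) *For every bounded $C$, some algorithm converges strongly to the solution of (1.2) for all regular test mappings that are relaxed $(-q^p)$-monotone on $C$ for some $q\in\mathcal Q$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). Problem (1.2) with continuous $T$ is a special case of (1.3), so (ii) implies (iii) and (iv).

Put $V=V(\mathcal Q)\cap\frac13\mathbb B_H$. Let $C$ be a set as in Lemma 3.2, and let $v\in V\cap V_q$. For $z\in C-C$ we have $|\langle v,z\rangle|<1$, and so
$$\langle v,z\rangle^2\le|\langle v,z\rangle|^p\le q(z)^p.$$
Every $v$-monotone mapping is therefore relaxed $(-q^p)$-monotone on $C$.

Assume (iii), and let $(e_j)$ be an orthonormal basis. By case (W) of Lemma 3.2, each set $\{v\in V:\pm\langle v,e_j\rangle\ge1/l\}$ has a $\sigma$-precompact projection onto $e_j^\perp$. It is therefore $\sigma$-precompact itself. These countably many sets cover $V\setminus\{0\}$.

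Assume instead (iv), and split $H$ into two infinite-dimensional subspaces $X$ and $Y$. Case (S), applied in both orders, shows that $P_XV$ and $P_YV$ are $\sigma$-precompact.

Under either assumption $V$ is $\sigma$-precompact, and hence so is $V(\mathcal Q)\subset\bigcup_nnV$. Lemma 2.2 gives (i). ■

The next theorem describes what remains possible with no information about $\alpha$. Its first part is the classical Galerkin argument; compare [3].

**Theorem 3.4.** *Let $C$ be bounded. There are points $u_n$ and $u_{m,n}$, each computed from finitely many values of $T$ without knowledge of $\alpha$, with the following properties whenever $T$ is continuous and relaxed $\alpha$-monotone and $\alpha$ is weakly sequentially lower semicontinuous.*

(i) *Every weak cluster point of $(u_n)$ solves (1.2). In particular, $(u_n)$ converges weakly if the solution is unique.*

(ii) *The iterated norm limit $\lim_m\lim_nu_{m,n}$ exists and solves (1.2).*

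*Proof.* (i) Let $(y_j)$ be dense in $C$. Search through the rational convex combinations $u$ of $y_1,\dots,y_n$ until
$$\langle Tu,y_j-u\rangle>-1/n\qquad\forall j\le n,$$
and call the result $u_n$. The search ends, because a continuous variational inequality on a finite-dimensional compact convex set has a solution [9].

For $j\le n$ we have $\langle Ty_j,y_j-u_n\rangle\ge\alpha(y_j-u_n)-1/n$. A weak cluster point $x$ therefore satisfies $\langle Ty,y-x\rangle\ge\alpha(y-x)$ for each $y=y_j$, and then for all $y\in C$. Replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. Since $p>1$, this gives (1.2).

(ii) Let $(U_j)$ be a countable base for the weak topology of $C$. For $n\ge m$, obtain $Z'_{m,n}$ by removing from $C$ each $U_j$ with $j\le m$ that contains none of $u_m,\dots,u_n$. This set is weakly compact and contains $u_m$. Put $u_{m,n}=\operatorname{sel}(Z'_{m,n})$.

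For fixed $m$, the sets $Z'_{m,n}$ are eventually equal to one set $Z'_m$. The sets $Z'_m$ decrease to the set of weak cluster points of $(u_n)$. Lemma 2.1 and part (i) finish the proof. ■

**Corollary 3.5.** *Let $\varepsilon>0$, $H=X\oplus Y$ with $\dim Y=\infty$, and $C=\mathbb B_X\times\mathbb B_Y$. Consider the test mappings that are $v$-monotone for some $v$ with $\|v\|\le\varepsilon$.*

(i) *If $\dim X=1$, no deterministic algorithm converges weakly to a solution for all of them.*

(ii) *If $\dim X=\infty$, some algorithm converges weakly to the solution for all the regular ones, but no deterministic algorithm converges strongly to it for all the regular ones.*

*Proof.* We may assume $\varepsilon\le\frac13$. By Baire's theorem, no ball of $Y$ is $\sigma$-precompact. Apply Lemma 3.2 with $V=\{v\in\varepsilon\mathbb B_H:\langle v,e\rangle\ge\varepsilon/2\}$ for (i) and with $V=\varepsilon\mathbb B_H$ for (ii). The weakly convergent algorithm comes from Theorem 3.4. ■

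**Remark 3.1.** Regular test mappings encode linear equations. By Corollary 3.5(ii), no deterministic method using only $g$ and products $Lx$ converges strongly to the solution of every injective equation $Lx=g$ with $\|L\|\le3$ and a solution of norm at most $2$. This holds even if $L$ is monotone up to a rank-one term. The adjoint $L^*$ is excluded here, since with it Landweber's iteration converges.

**Example 3.1.** Let $H=L^2(0,1)$ and $p=2$, and let $\mathcal Q$ consist of the seminorms $|\langle v,\cdot\rangle|$ with $v$ in a given class of functions. The Hölder continuous functions, of all exponents together, form a $\sigma$-precompact set by the Arzelà–Ascoli theorem. For this class, all four statements of Theorem 3.3 hold. For the class of all continuous functions, all four fail. Otherwise Baire's theorem in $C[0,1]$ would make a supremum-norm ball precompact in $L^2(0,1)$.

## 4. RANDOMIZED ALGORITHMS WITH ACCESS TO DERIVATIVES

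We now give the algorithm more power. Each answer also contains all Fréchet derivatives of $T$ at the answer point, so adjoints are available. The rules may depend on a random seed, and they are Borel functions of the seed and the answers. Strong convergence remains impossible for a compact quadratic defect with known eigenvalues and unknown eigenvectors. We do not claim the full criterion of Theorem 3.3 in this model.

**Theorem 4.1.** *There is a bounded closed convex set $C\subset H$ with the following property. Let $\mathcal S$ be the class of $C^\infty$ mappings $T:H\to H$ such that (1.2) has a unique solution, and such that on $C$ the mapping $T$ is $1$-Lipschitz and relaxed $\alpha$-monotone with*
$$\alpha(z)=-\sum_{i\ge1}4^{-i}\langle h_i,z\rangle^2$$
*for some orthonormal sequence $(h_i)$. If $\beta>\frac12$, no randomized algorithm with access to derivatives converges strongly to the solution with probability at least $\beta$ for every $T\in\mathcal S$.*

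*Proof.* Write $H=\mathbb R\oplus\ell^2\oplus\ell^2$, with points $(t,y,w)$, and let $C=[-1,1]\times\mathbb B_{\ell^2}\times\mathbb B_{\ell^2}$. Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$ and is nonincreasing on $[0,\infty)$. Put $c_k=2^{-k^2}$.

*The mappings.* Let $\tau=\sum_{k\ge1}b_k8^{-k}$ with digits $b_k\in\{0,1\}$, and let $\tau_k$ be the $k$th partial sum. Define
$$\chi_k(t)=\chi(8^k(t-\tau_k)),\qquad\lambda_k=\frac{c_k}{4\|\chi_k'\|_\infty},\qquad\psi(t)=\operatorname{sign}(t-\tau)\sum_{k\ge1}c_k(1-\chi_k(t)).$$
Each $\chi_k$ equals $1$ near $\tau$. Hence $\psi$ is smooth, $\psi'=\sum_kc_k|\chi_k'|$, and $\tau$ is the only zero of $\psi$.

For a finite or infinite sequence $J=(j_1<j_2<\cdots)$ of positive integers, put
$$y^J=\sum_{i\le|J|}2^{-i}e_{j_i},\qquad\sigma_J(y)=\sum_{i\le|J|}c_i\chi(2^iy_{j_i})+\sum_{i>|J|}c_i.$$
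Let $D=\operatorname{diag}(2^{-k})$ and $d=(2^{-k})_{k\ge1}$, so that $d\notin\operatorname{ran}D$. Define
$$T_J(t,y,w)=\theta\Big(\psi(t),\ \big(\lambda_k\chi_k(t)^2(y_k-y^J_k)\big)_{k\ge1},\ Dw-\sigma_J(y)d\Big),$$
where $\theta>0$ is a small constant independent of $\tau$ and $J$. All the series converge with all their derivatives, uniformly on bounded sets. So $T_J$ is smooth, and it is $1$-Lipschitz on $C$ for small $\theta$.

The first two components form a monotone mapping of $(t,y)$ on $[-1,1]\times\mathbb B_{\ell^2}$. Indeed, after completing squares, the quadratic form of their derivative in a direction $(\dot t,\dot y)$ is at least
$$\theta\,\dot t^{\,2}\sum_k\Big(c_k|\chi_k'|-\lambda_k(\chi_k')^2(y_k-y_k^J)^2\Big)\ge0.$$
We also have $\langle d,w\rangle^2\le\langle Dw,w\rangle$. Writing $\Delta$ for differences between two points of $C$, we obtain
$$\langle\Delta T_J,\Delta x\rangle\ge-\tfrac\theta4(\Delta\sigma_J)^2\ge-\sum_{i\le|J|}4^{-i}(\Delta y_{j_i})^2$$
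for small $\theta$, by the Cauchy–Schwarz inequality. As for (3.1), every query has exactly one answer.

Problem (1.2) forces $t=\tau$, then $y=y^J$, and then determines $w$ uniquely. If $J$ is infinite, then $\sigma_J(y^J)=0$ and $w=0$. If $J$ is finite, then $\sigma_J(y^J)>0$, and $\|w\|=1$ because $d\notin\operatorname{ran}D$. In particular $T_J\in\mathcal S$.

*Choice of $\tau$.* Suppose that an algorithm as in the statement exists. An answer point has $t=\tau$ only if the query point has first coordinate $\tau$; call such a query a *hit*. Near a point with $t\ne\tau$, the mapping $T_J$ is determined by finitely many digits of $\tau$.

Fix the seed and a finite $J$. Suppose the first hit for $\tau$ is the $n$th query. Every $\tau'$ sharing sufficiently many initial digits with $\tau$ then produces the same first $n-1$ answers, and hence the same $n$th query. So $\tau$ is determined by $n$ and a finite string of digits, and only countably many $\tau$ are hit.

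Now give the digits independent uniform distributions. The answers depend continuously on the digits and the query, so Fubini's theorem applies. We may therefore fix $\tau$ such that, for every finite $J$, almost surely no hit occurs.

*Choice of $J$.* Let $J_0$ be empty and $n_0=j_0=0$. Given $J_{l-1}$, consider the run on $T_{J_{l-1}}$. Choose $n_l>n_{l-1}$ so that the last component of $x_{n_l}$ has norm greater than $\frac12$ with probability at least $\beta-2^{-l}$.

Almost surely, every answer point of this run has $t\ne\tau$ and $y_j\to0$ as $j\to\infty$. So we can choose $j_l>j_{l-1}$ such that, on an event $\Omega_l$ of probability at least $1-2^{-l}$, the first $n_l$ answer points satisfy
$$|t-\tau|>2\cdot8^{-j_l},\qquad|y_{j_l}|<2^{-l-1}.$$
Append $j_l$ to $J_{l-1}$ to obtain $J_l$. The mappings $T_{J_l}$ and $T_{J_{l-1}}$ coincide near each of these points. On $\Omega_l$, the two runs therefore share their first $n_l$ answers.

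Let $J=(j_1,j_2,\dots)$. The mappings $T_{J_k}$ converge to $T_J$ with all derivatives. Hence, on $\bigcap_{k\ge l}\Omega_k$, the runs on $T_J$ and $T_{J_{l-1}}$ share their first $n_l$ answers. In the run on $T_J$, the last component of $x_{n_l}$ thus has norm greater than $\frac12$ with probability at least $\beta-3\cdot2^{-l}$.

By assumption, however, this component tends to $0$ with probability at least $\beta$. Letting $l\to\infty$ gives $\beta\le1-\beta$, a contradiction. ■
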